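\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Select}{Select}

\title{Optimal Sample Complexity of Learning Influence\\ from a Mixture of Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
False and legitimate contents spread over the same social network with different dynamics, and their cascades are rarely labeled. Sharma, He, Seo and Liu modeled this by a mixture of $k$ independent cascade models on a graph with $n$ nodes and $m$ edges. They showed that $\tilde{\cO}((n^4m^8/\epsilon^4)^{k+1})$ unlabeled live-edge graphs yield a polynomial list of candidates that contains an $\epsilon$-accurate influence function for each component of non-negligible weight. We determine the sample complexity of this problem. For every fixed $k$ and components of weight at least $\alpha$, a polynomial-time algorithm needs only $\tilde{\cO}(n^4/(\alpha^2\epsilon^4))$ cascades to be accurate on all but a small constant fraction of an unknown seed distribution, and this is optimal up to logarithmic factors. For accuracy on all seed sets of size at most $s$, with $1/\alpha$ and $1/\epsilon$ polynomially bounded, the sample complexity is $\Theta(s\ln(\ee n/s)\,n^4/(\alpha^2\epsilon^4))$. No separation between the components is assumed. The upper bounds hold for arbitrary bounded functions under mixtures of binary product distributions, and are logarithmic in the dimension. They rest on an application of the Borsuk--Ulam theorem, which divides the edges into two parts that are equally informative about the hidden label.
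\end{abstract}

\section{Introduction}

A platform that wants to slow the spread of fake news needs to know which users are influential for that kind of content. Cascades are easy to collect, but deciding which of them carried false stories requires fact checking. It is therefore natural to ask how much can be learned about each kind of diffusion without labels, and from how much data.

\citet{sharma2020} posed this question for a mixture of independent cascade models (MIC). The components of such a mixture need not be identifiable, so the learner returns a list of candidates. Their Theorem~1 concerns two components, mixing weights at least $\epsilon/(mn)$, and completely observed live-edge graphs. It produces, in polynomial time, a list in which some candidate predicts the influence of seed sets to within $\epsilon$, from
\[
\cO\Big(\frac{m^{24}n^{12}}{\epsilon^{12}}\ln\frac m\delta\Big)
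\]
cascades. For $k$ components their proof gives $\cO((n^4m^8/\epsilon^4)^{k+1}\ln(m/\delta))$. The argument first recovers every edge probability to high precision, and then bounds the effect of the errors on influence. Here we estimate influence directly. We find that the exponents need not depend on $k$, and that the number of edges matters only through a logarithm.

\subsection{Contributions and Outline}

Let $\alpha$ be a lower bound on the weights of the components to be learned. Our results are as follows, and Table~\ref{tab} compares them with the earlier bound.

\begin{itemize}
\item For any family $\cS$ of seed sets, we learn a polynomial list from about $n^4\ln|\cS|/(\alpha^2\epsilon^4)$ cascades (Theorem~\ref{thm:main}). The bound on the length of the list does not depend on $\cS$.
\item For an unknown seed distribution, we obtain a polynomial-time learner with sample complexity $\tilde{\cO}(n^4/(\alpha^2\epsilon^4)+1/\beta)$, where $\beta$ is the permitted fraction of inaccurate seed sets. We also list the edge probabilities from a number of cascades that does not depend on $k$ at all. This gives the full conclusion of \citet{sharma2020} from far fewer cascades (Theorem~\ref{thm:pac}).
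\item We prove lower bounds that match up to a constant factor for seed sets of bounded size, and up to logarithmic factors for a seed distribution with constant $\beta$ (Theorem~\ref{thm:lower}). The exponent $\cO(k)$ in the length of our lists is also optimal (Theorem~\ref{thm:list}).
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Sample complexity for two components and constant $\beta,\delta$, omitting logarithmic factors. The last column is the setting of \citet{sharma2020}. The bounds with $n^5$ and $n^7$ assume $1/\alpha,1/\epsilon\le n^{\cO(1)}$.}
\label{tab}
\begin{tabular}{lllll}
\toprule
Result & Accurate on & Time & General $\alpha$ & $\alpha=\epsilon/(mn)$\\
\midrule
\citet{sharma2020} & all $S$ & polynomial & & $m^{24}n^{12}/\epsilon^{12}$\\
Theorem~\ref{thm:pac}(b) & all $S$ & polynomial & $m^4n^4/(\alpha^2\epsilon^4)$ & $m^6n^6/\epsilon^6$\\
\midrule
Theorem~\ref{thm:pac}(a) & $S\sim\PP$ & polynomial & $n^4/(\alpha^2\epsilon^4)$ & $m^2n^6/\epsilon^6$\\
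Lower bound & $S\sim\PP$ & any & $n^4/(\alpha^2\epsilon^4)$ & $m^2n^6/\epsilon^6$\\
\midrule
Theorem~\ref{thm:main} & all $S$ & exponential & $n^5/(\alpha^2\epsilon^4)$ & $m^2n^7/\epsilon^6$\\
Lower bound & all $S$ & any & $n^5/(\alpha^2\epsilon^4)$ & $m^2n^7/\epsilon^6$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

Learnability of influence under a single diffusion model was studied by \citet{narasimhan2015} and \citet{he2016}. \citet{sadeh2020} bounded the number of simulations needed for influence maximization. Their models include mixtures, but their target is the influence averaged over the components. \citet{hoffmann2020} recovered a mixture of two graphs from epidemic cascades. They observe less than a live-edge graph, and in exchange require the two probabilities on each shared edge to be separated. The closest work is \citet{sharma2020}, whose model and reduction to product mixtures we use.

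For mixtures of $k$ product distributions on $\{0,1\}^m$, the Weights and Means algorithm of \citet{feldman2008} lists candidate parameters with $(m/\epsilon)^{\cO(k^3)}$ samples and time. \citet{chenmoitra2019} reduced the exponent to $\cO(k^2)$ for estimating the mixture distribution, which does not by itself determine the components. \citet{gordon2024} identified the components from $\Delta^{-\cO(k)}\alpha^{-\cO(1)}\epsilon^{-2}\log m$ samples, provided that $2k-1$ coordinates each separate all pairs of components by $\Delta$. For Gaussian location mixtures in dimension $d$ without separation, \citet{doss2023} found the minimax rate $(d/N)^{1/4}+N^{-1/(4k-2)}$ from $N$ samples. Our fourth power is the analogue of their first term. To our knowledge, no earlier bound for the components of arbitrary product mixtures is logarithmic in the dimension.

Several of our ingredients come from earlier work. \citet{feldman2008} guess a few coordinates and obtain the others from pairwise correlations. \citet{chaudhuri2008} and \citet{anandkumar2012} partition the coordinates at random into conditionally independent views, under spreading or incoherence assumptions. \citet{steinhardt2016} use three given, well-conditioned views to estimate a risk at a dimension-free rate. Approximating a target against a family of tests by a small combination of those tests is the idea of weak regularity \citep{frieze1999,trevisan2009}, which we implement with an $\ell_1$ penalty \citep{tibshirani1996}. Our encoding of partitions by points of a sphere is the one used for the Hobby--Rice theorem and necklace bisection \citep{pinkus1976,alon1986}. What we add is to bisect the \emph{residual} of the penalized regression. This yields two usable views with no assumption on the mixture.

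\section{Diffusion Mixture Model}

\noindent\textbf{Independent Cascade (IC) Model:} Let $G=(V,E)$ be a known directed graph with $n$ nodes, and number its edges so that $E=\{1,\dots,m\}$. Given parameters $\theta=(p_e)_{e\in E}$, a \emph{live-edge graph} $x\in\{0,1\}^m$ has independent coordinates $x_e\sim\mathrm{Bernoulli}(p_e)$. A seed set $S\subseteq V$ activates the nodes that it reaches along live edges \citep{kempe2003}. We write $f_S(x)\in[0,1]$ for the fraction of nodes activated, so the influence function is $\sigma_\theta(S)=n\,\E f_S(x)$.

\subsection{Mixture of Independent Cascade (MIC)}

There are $k$ components, with unknown parameters $\theta_j=(p^j_e)_{e\in E}$ and unknown mixing weights $\pi^j>0$. True and fake news correspond to $k=2$. Let $\mu_j$ be the law of the live-edge graph under $\theta_j$, and let $\mu=\sum_j\pi^j\mu_j$. We write $\E_j$ and $\E$ for expectation under $\mu_j$ and $\mu$, and $\sigma_j$ for $\sigma_{\theta_j}$. An observed cascade consists of a live-edge graph drawn from $\mu$ and an independent seed set drawn from an unknown distribution $\PP$. Different cascades are independent, and their component labels are hidden.

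\medskip
\noindent\textbf{Problem Formulation:} The learner is given $k$, an accuracy $\epsilon\in(0,n]$, a threshold $\alpha\in(0,1]$ and a failure probability $\delta\in(0,1/2]$. Component $i$ is \emph{heavy} if $\pi^i\ge\alpha$. The other weights may be arbitrarily small. A \emph{candidate} is a function $\hat\sigma:2^V\to\mathbb R$. The goal is a short list of candidates that contains an accurate one for each heavy component. Throughout, we put
\[
\Gamma=\frac{2mn}{\alpha\epsilon}.
\]
Implied constants are absolute unless a subscript or the text indicates otherwise.

\section{Unsupervised Inference of Influence Functions}

We first state the learnability guarantees and the lower bounds, and then derive the estimation algorithm.

\subsection{PAC-Learnability}

\begin{theorem}\label{thm:main}
Let $\cS$ be any nonempty family of seed sets. From
\[
\cO\Big(\frac{n^4}{\alpha^2\epsilon^4}\Big(\ln\frac{|\cS|}{\delta}+k\ln\Gamma\Big)\Big)
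\]
unlabeled cascades, Algorithm~\ref{alg} returns $\Gamma^{\cO(k)}$ candidates. With probability at least $1-\delta$, every heavy component $i$ has a candidate $\hat\sigma$ such that
\[
|\hat\sigma(S)-\sigma_i(S)|\le\epsilon\qquad\text{for all }S\in\cS .
\]
For fixed $k$, the running time is polynomial in $n$, $\Gamma$, $|\cS|$ and $\ln(1/\delta)$. (Proof in the Appendix.)
\end{theorem}

The statistical part of the proof uses nothing about $f_S$ except its range. It therefore applies to any finite family $\mathcal F$ of functions $\{0,1\}^m\to[0,1]$ and any mixture of $k$ product distributions. The means of $\mathcal F$ under each heavy component are listed to accuracy $\zeta$ from $\cO\big(\alpha^{-2}\zeta^{-4}(\ln\frac{|\mathcal F|}{\delta}+k\ln\frac{2m}{\alpha\zeta})\big)$ samples.

The next theorem gives two polynomial-time guarantees that require no prescribed family.

\begin{theorem}\label{thm:pac}
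Each of the following guarantees holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Fix $k$, and let $\beta\in(0,1]$. From
\[
\cO_k\Big(\Big(\frac{n^4}{\alpha^2\epsilon^4}+\frac1\beta\Big)\ln\frac{\Gamma}{\beta\delta}\Big)
\]
cascades, in time polynomial in $n,\Gamma,1/\beta,\ln(1/\delta)$, one can list $\Gamma^{\cO(k)}$ candidates so that every heavy $i$ has one with
$P_{S\sim\PP}(|\hat\sigma(S)-\sigma_i(S)|>\epsilon)\le\beta$.
\item[(b)] Let $\zeta\in(0,1]$. From $\cO(\alpha^{-2}\zeta^{-4}\ln(m/\delta))$ cascades, in time $(2km/(\alpha\zeta))^{\cO(k)}\ln(1/\delta)$, one can list $(2m/(\alpha\zeta))^{\cO(k)}$ parameter vectors so that every heavy $i$ has one with $\|\hat\theta-\theta_i\|_\infty\le\zeta$. For $\zeta=\epsilon/(mn)$, this vector satisfies $|\sigma_{\hat\theta}(S)-\sigma_i(S)|\le\epsilon$ for all $S\subseteq V$.
\end{enumerate}
(Proof in the Appendix.)
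\end{theorem}

A list of whole mixtures is obtained by forming $k$-tuples of candidates and placing the weights on a grid. With $\alpha=\zeta=\epsilon/(mn)$, part (b) thus gives the conclusion of \citet{sharma2020} from $\cO((mn/\epsilon)^6\ln(m/\delta))$ cascades, for every fixed $k$.

\subsection{Lower Bounds}

Let $H$ be the following graph on $n$ nodes. Each of $\lfloor n/2\rfloor$ \emph{sources} has an edge to a common \emph{hub}, and the hub has an edge to each remaining node. Edges of probability zero may be added, so the next two theorems hold for every $m$ from $n-1$ to $n(n-1)$.

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/2$. Suppose that a learner sees $N$ cascades on $H$ and lists at most $L$ candidates. Suppose that for every mixture with weights $(\alpha,1-\alpha)$, with probability at least $1/2$, some candidate is good for the first component.
\begin{enumerate}
\item[(a)] Let ``good'' mean error at most $\epsilon$ on all sets of at most $s$ nodes, where $1\le s\le n$. For every $b\ge1$ there is $c_b>0$ such that, if $n\ge1/c_b$, $L\le n^b$ and $\epsilon\le c_bn$, then
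\[
N\ge c_b\,\frac{n^4}{\alpha^2\epsilon^4}\,s\ln\frac{\ee n}{s}.
\]
\item[(b)] Let ``good'' mean $P_{S\sim\PP}(|\hat\sigma(S)-\sigma_1(S)|>\epsilon)\le1/32$. There is $c>0$ such that, if $2\le L\le\ee^{cn}$ and $\epsilon\le cn/\sqrt{\ln L}$, then for some $\PP$, even one known to the learner,
\[
N\ge c\,\frac{n^4}{\alpha^2\epsilon^4\ln L}.
\]
\end{enumerate}
(Proof in the Appendix.)
\end{theorem}

These bounds extend to every $k\ge2$, by dividing the second component into identical copies. Now fix $k\ge 2$ and $\delta$, and let $1/\alpha$ and $1/\epsilon$ be at most polynomial in $n$. There are at most $(\ee n/s)^s$ seed sets of size at most $s$, and $\ln\Gamma=\cO(\ln n)$. In the range of Theorem~\ref{thm:lower}(a), the sample complexity with polynomial lists is therefore
\[
\Theta\Big(\frac{n^4}{\alpha^2\epsilon^4}\,s\ln\frac{\ee n}{s}\Big),
\]
and in particular it is $\Theta(n^5/(\alpha^2\epsilon^4))$ for all seed sets. The exponent of the list length must grow linearly in $k$, however much data is available.

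\begin{theorem}\label{thm:list}
Let $2\le k\le n/2$ and $\epsilon\le n/(18k)$. Suppose that a learner on $H$ is given $\mu$ exactly and lists at most $L$ candidates. Suppose that whenever $\pi^1\ge1/2$, with probability at least $1/2$, some candidate is within $\epsilon$ of $\sigma_1$ on all singletons. Then $L\ge\frac12\binom{\lfloor n/2\rfloor}{k-1}$. (Proof in the Appendix.)
\end{theorem}

\subsection{Influence Estimation}

\noindent\textbf{Notation:} Let $\eta\in(0,1]$ be a working accuracy and put $R=1/(\alpha\eta)$. We write $\hE_D$ for the average over a batch $D$ of live-edge graphs, and $\clip$ for projection onto $[0,1]$.

A \emph{probe} is a function $g:\{0,1\}^m\to[0,1]$ together with a declared set $\supp g\subseteq E$ that contains all edges on which $g$ depends. A \emph{dictionary} $\cG$ is a finite family of probes. For $C\subseteq E$, let $\cG[C]$ consist of those with $\supp g\subseteq C$. A \emph{filter for $(\cG,C)$} is a sum of at most $k$ terms, possibly none,
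\[
w=\sum_q a_qg_q,\qquad g_q\in\cG[E\setminus C],\qquad a_q\in\tfrac{\eta}{k}\mathbb Z,\qquad\sum_q|a_q|\le R .
\]

A \emph{split} is a partition $(A,B,J)$ of $E$, with empty parts allowed, such that $|J|\le2k$ and any two consecutive edges $e,e+1\notin J$ lie in the same part. A \emph{frame} $\phi=(A,B,J,\vartheta)$ is a split together with a vector $\vartheta\in[0,1]^J$ of multiples of $\eta/m$. The number of frames is at most
\begin{equation}\label{eq:frames}
(m+1)^{2k}\,2^{2k+1}\,(m/\eta+1)^{2k}.
\end{equation}
A frame combines two live-edge graphs $x,x'$ through
\[
f_S^\phi(x,x')=\E_U f_S(x_A,x'_B,U_J),
\]
where the $U_e\sim\mathrm{Bernoulli}(\vartheta_e)$, $e\in J$, are independent.

\medskip
\noindent\textbf{Derivation and algorithm:} The \emph{profile} of a function $g$ is $\bar g=(\E_1g,\dots,\E_kg)$. Give $\mathbb R^k$ the inner product $\langle u,v\rangle=\sum_j\pi^ju_jv_j$ and its norm $\|\cdot\|$. Let $z_i\in\mathbb R^k$ have $i$th entry $1/\pi^i$ and all other entries zero. If $w$ and $g$ depend on disjoint sets of edges, then they are independent under each component, so
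\begin{equation}\label{eq:key}
\E[wg]=\langle\bar w,\bar g\rangle,\qquad\text{whereas}\qquad\E_ig=\langle z_i,\bar g\rangle .
\end{equation}
Reweighting the cascades by $w$ therefore isolates component $i$, as far as $g$ is concerned, whenever $\bar w-z_i$ is nearly orthogonal to $\bar g$.

There are two obstacles. First, the probes on one side of a partition may distinguish components that look identical from the other side, and then no suitable $w$ exists. Lemma~\ref{lem:split} shows that for some split each side provides a filter for the other. We try all splits, and guess the probabilities of the few edges in $J$. Second, $f_S$ depends on both sides. We average over $B$ first and over $A$ afterwards. Between the two steps we clip the estimate to $[0,1]$, so that the factor $R$ in the sampling error does not compound.

To keep the list short, we discard filters that act alike on the data. The routine $\Select(\cG,C,D)$ scans all filters for $(\cG,C)$. It keeps $w$ unless some previously kept $w'$ satisfies
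\[
|\hE_D[(w-w')g]|\le3\eta\qquad\text{for all }g\in\cG[C].
\]
It stops early if it has kept $K=\lfloor(3R/\eta)^k\rfloor$ filters, and it returns those kept. Algorithm~\ref{alg} gives the whole procedure. Its candidates are defined on all seed sets, including those outside $\cS$.

\begin{algorithm}[t]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Influence Estimation in a Diffusion Mixture}\label{alg}
\begin{algorithmic}[1]
\Require family $\cS$; independent batches $D_0,D_1,D_2,D_3$ of $N$ live-edge graphs each
\Ensure a list of candidate influence functions
\State $\eta\gets\epsilon/(18n)$
\State $\cG_1\gets\{f_S^\phi(x,\cdot):\ \phi\text{ a frame},\ S\in\cS,\ x\in D_0\}$, each supported on the part $B$ of its frame
\For{each frame $\phi=(A,B,J,\vartheta)$}
\State $W_\phi\gets\Select(\cG_1,B,D_1)$
\State for $w\in W_\phi$, let $h_S^{\phi,w}(x)$ denote $\clip\big(\hE_{D_2}[\,w(\cdot)f_S^\phi(x,\cdot)\,]\big)$
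\EndFor
\State $\cG_2\gets\{h_S^{\phi,w}:\ \phi\text{ a frame},\ w\in W_\phi,\ S\in\cS\}$, each supported on the part $A$ of its frame
\For{each frame $\phi=(A,B,J,\vartheta)$, each $w\in W_\phi$ and each $w'\in\Select(\cG_2,A,D_3)$}
\State output the candidate $S\mapsto n\,\hE_{D_3}[\,w'h_S^{\phi,w}\,]$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

We determined how many unlabeled live-edge graphs are needed to list the influence functions of a diffusion mixture. The cost is quadratic in the inverse mixing weight and quartic in $n/\epsilon$, for any fixed number of components. In the setting of \citet{sharma2020}, with constant failure probabilities, the bound $m^{24}n^{12}/\epsilon^{12}$ becomes $m^2n^6/\epsilon^6$, which is optimal up to logarithmic factors.

\subsection{Discussion and Future Work}

The candidates of Algorithm~\ref{alg} are weighted averages over recombined live-edge graphs, and need not be influence functions of IC models. Each can be replaced by its best uniform fit on $\cS$ among IC models with parameters on a grid of step $\epsilon/(mn)$. This keeps the sample bound of Theorem~\ref{thm:main} with error $3\epsilon$, but takes exponential time. Our optimal bound for all $2^n$ seed sets also takes exponential time. We do not know whether either guarantee is attainable in polynomial time with the same number of cascades. We also do not claim that the term $1/\beta$ in Theorem~\ref{thm:pac}(a) is necessary.

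Like the earlier theorem, ours assume that live-edge graphs are observed completely. This assumption cannot simply be dropped. If only the edges leaving activated nodes are seen, lists of exponential length can be necessary, as we note after the proof of Theorem~\ref{thm:lower}. \citet{hoffmann2020} describe a related obstruction. It would be useful to know which seed distributions avoid it.

\section{Appendix}

\subsection{Proof for Theorem 1.}

We use the Borsuk--Ulam theorem \citep[see][]{matousek2003}: a continuous map $\rho$ from the unit sphere of $\mathbb R^{t+1}$ to $\mathbb R^t$ satisfies $\rho(y)=\rho(-y)$ for some $y$. We also use McDiarmid's inequality: if a function of $N$ independent variables changes by at most $c$ when one variable changes, then it exceeds its mean by more than $\tau$ with probability at most $\exp(-2\tau^2/(Nc^2))$. The two lemmas below hold for every $\eta\in(0,1]$.

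\begin{lemma}[Splitting]\label{lem:split}
Let $\cG_1,\cG_2$ be any dictionaries and let $i$ be heavy. There is a split $(A,B,J)$ such that, for each $\ell\in\{1,2\}$ and each $C\in\{A,B\}$, some filter $w^\circ$ for $(\cG_\ell,C)$ satisfies
\[
|\E[w^\circ g]-\E_ig|\le2\eta\qquad\text{for all }g\in\cG_\ell[C].
\]
\end{lemma}

\begin{proof}
\emph{Fractional partitions.} For a unit vector $y=(y_0,\dots,y_{2k})$, put $\tau_0=0$ and $\tau_{q+1}=\tau_q+my_q^2$, so that $\tau_{2k+1}=m$. For an edge $e$ and a probe $g$, define
\[
\xi_e(y)=\sum_{q=0}^{2k}\sgn(y_q)\,\mathrm{length}\big([\tau_q,\tau_{q+1}]\cap[e-1,e]\big),
\qquad
\lambda_g(y)=\prod_{e\in\supp g}\max\{\xi_e(y),0\}.
\]
The $q$th length is continuous in $y$ and vanishes when $y_q=0$. Hence $\xi_e$ is continuous. It is also odd and takes values in $[-1,1]$. Thus $\lambda_g$ is continuous with values in $[0,1]$.

\emph{Residuals.} For $\ell\in\{1,2\}$, consider minimizing over $a\in\mathbb R^{\cG_\ell}$ the function
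\[
\Psi_y(a)=\frac12\Big\|z_i-\sum_{g\in\cG_\ell}a_g\lambda_g(y)\bar g\Big\|^2+\eta\sum_{g\in\cG_\ell}|a_g| .
\]
It is continuous and coercive, so minimizers exist. Since $\Psi_y(0)=1/(2\pi^i)\le1/(2\alpha)$, every minimizer has $\sum_g|a_g|\le R$. All minimizers have the same residual
\[
\rho_\ell(y)=z_i-\sum_ga_g\lambda_g(y)\bar g .
\]
Indeed, if two had different residuals, their midpoint would have a smaller value, by strict convexity of the squared norm.

The map $\rho_\ell$ is continuous. To see this, let $y^{(t)}\to y$ and choose minimizers $a^{(t)}$. They lie in a compact set, and each of their limit points minimizes $\Psi_y$ because $\Psi$ is jointly continuous. So the bounded sequence $\rho_\ell(y^{(t)})$ has $\rho_\ell(y)$ as its only limit point.

Adding $t$ to the coordinate $a_g$ of a minimizer changes $\Psi_y$ by at most
$-t\lambda_g(y)\langle\rho_\ell(y),\bar g\rangle+\eta|t|+t^2/2$.
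The change is nonnegative for every real $t$, and therefore
\begin{equation}\label{eq:kkt}
\lambda_g(y)\,|\langle\rho_\ell(y),\bar g\rangle|\le\eta\qquad\text{for all }g\in\cG_\ell .
\end{equation}

\emph{The split.} Apply the Borsuk--Ulam theorem to $(\rho_1,\rho_2)$, which takes values in $\mathbb R^{2k}$. We obtain $y$ with $\rho_\ell(y)=\rho_\ell(-y)$ for both $\ell$. Let $J$ consist of the edges $e$ for which $(e-1,e]$ contains one of $\tau_1,\dots,\tau_{2k}$. Then $|J|\le2k$. If $e\notin J$, then $[e-1,e]$ lies in a single interval $[\tau_q,\tau_{q+1}]$, so $\xi_e(y)=\pm1$. Two consecutive edges outside $J$ lie in the same interval. Hence
\[
A=\{e\notin J:\xi_e(y)=1\},\qquad B=\{e\notin J:\xi_e(y)=-1\}
\]
and $J$ form a split.

\emph{The filters.} Take $C=A$. The case $C=B$ follows by exchanging $y$ and $-y$. Let $a$ minimize $\Psi_{-y}$ and put $b_g=a_g\lambda_g(-y)$. Then
\begin{equation}\label{eq:rep}
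\sum_gb_g\bar g=z_i-\rho_\ell(-y)=z_i-\rho_\ell(y),\qquad\sum_g|b_g|\le R .
\end{equation}
If $b_g\ne0$, then $\xi_e(y)<0$ for all $e\in\supp g$, so $g\in\cG_\ell[E\setminus A]$.

We may assume that at most $k$ of the $b_g$ are nonzero. Otherwise their profiles satisfy a nontrivial relation $\sum_gc_g\bar g=0$, whose sign we choose so that $\sum_g\sgn(b_g)c_g\le0$. Some term of this last sum is negative. Moving from $b$ in the direction $c$ until a coefficient first vanishes preserves \eqref{eq:rep} and removes a term.

Let $w=\sum_gb_gg$. Every $g\in\cG_\ell[A]$ has $\lambda_g(y)=1$. By \eqref{eq:key}, \eqref{eq:rep} and \eqref{eq:kkt},
\[
|\E[wg]-\E_ig|=|\langle\rho_\ell(y),\bar g\rangle|\le\eta .
\]
Finally, round each coefficient of $w$ toward zero to a multiple of $\eta/k$. This changes $w$ by at most $\eta$ pointwise and gives the required filter $w^\circ$.
\end{proof}

Call a batch $D$ \emph{accurate} for $\cG$ if $|\hE_D[gg']-\E[gg']|\le\eta/R$ for all $g,g'\in\cG$. By McDiarmid's inequality, a batch of size $N$ drawn independently of $\cG$ fails to be accurate with probability at most
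\begin{equation}\label{eq:acc}
2|\cG|^2\exp(-2N\eta^2/R^2).
\end{equation}

\begin{lemma}[Selection]\label{lem:select}
Let $D$ be accurate for $\cG$. Suppose that some filter $w^\circ$ for $(\cG,C)$ has $|\E[w^\circ g]-\E_ig|\le2\eta$ for all $g\in\cG[C]$. Then $\Select(\cG,C,D)$ contains a filter $w$ such that
\[
|\hE_D[wg]-\E_ig|\le6\eta\quad\text{and}\quad|\E[wg]-\E_ig|\le7\eta\qquad\text{for all }g\in\cG[C].
\]
\end{lemma}

\begin{proof}
Accuracy gives $|\hE_D[wg]-\E[wg]|\le\eta$ for every filter $w$ and every $g\in\cG[C]$. If two filters satisfy $\|\bar w-\bar w'\|_\infty\le\eta$, then \eqref{eq:key} gives $|\E[(w-w')g]|\le\eta$, and so $|\hE_D[(w-w')g]|\le3\eta$ for all such $g$. The profiles of the kept filters are thus points of $[-R,R]^k$ at pairwise $\ell_\infty$ distance more than $\eta$. There can be at most $(2R/\eta+1)^k\le(3R/\eta)^k$ such points, so early stopping does not affect the output. Consequently some kept $w$ has $|\hE_D[(w-w^\circ)g]|\le3\eta$ for all $g\in\cG[C]$. The first claim follows from $3\eta+\eta+2\eta=6\eta$, and the second costs one more $\eta$.
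\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\epsilon/(18n)$ and
\[
\Lambda=\ln(|\cS|/\delta)+k\ln\Gamma,\qquad N=\lceil C_0\Lambda R^2/\eta^2\rceil,
\]
where $C_0$ is a large absolute constant. Since $R/\eta=1/(\alpha\eta^2)$, the total $4N$ is the stated sample size. Both \eqref{eq:frames} and $K$ are $\Gamma^{\cO(k)}$, and hence so is the length of the list. Moreover $|\cG_1|,|\cG_2|\le\Gamma^{\cO(k)}|\cS|N$, and the logarithm of this bound is $\cO(\Lambda+\ln C_0)$.

\emph{Four events.} For large $C_0$, each of the following fails with probability at most $\delta/4$.
\begin{enumerate}
\item[(E0)] For every frame $\phi$, every $S\in\cS$, every heavy $i$ and every $u\in(\eta\mathbb Z\cap[-R,R])^k$, the set
\[
Z=\big\{x:\ |\langle u-z_i,\overline{f_S^\phi(x,\cdot)}\rangle|>8\eta\big\}
\]
either meets $D_0$ or has $\mu(Z)\le\alpha\eta$.
\item[(E1)] $D_1$ is accurate for $\cG_1$.
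\item[(E2)] For every frame $\phi$, every $w\in W_\phi$, every $S\in\cS$ and every heavy $i$,
\[
\E_{x\sim\mu_i}\big|\hE_{D_2}[wf_S^\phi(x,\cdot)]-\E[wf_S^\phi(x,\cdot)]\big|\le\eta .
\]
\item[(E3)] $D_3$ is accurate for $\cG_2$.
\end{enumerate}
In (E0) there are $\Gamma^{\cO(k)}|\cS|$ sets, none depending on the data. A set of measure more than $\alpha\eta$ misses $D_0$ with probability at most $\exp(-\alpha\eta N)\le\exp(-C_0\Lambda)$. For (E1) and (E3), use \eqref{eq:acc}, noting that $\cG_1$ depends only on $D_0$ and that $\cG_2$ depends only on $D_0,D_1,D_2$.

For (E2), condition on $D_0,D_1$ and fix one of the $\Gamma^{\cO(k)}|\cS|$ choices. Since $|wf_S^\phi|\le R$, the left side has mean at most $R/\sqrt N\le\eta/2$. It changes by at most $2R/N$ when one member of $D_2$ changes. It therefore exceeds $\eta$ with probability at most $\exp(-N\eta^2/(8R^2))\le\exp(-C_0\Lambda/8)$, and a union bound applies.

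Assume all four events and fix a heavy $i$. The rest of the argument is deterministic. Let $(A,B,J)$ be the split given by Lemma~\ref{lem:split} for the two dictionaries that the algorithm built. This split depends on the data, which is harmless because the events cover all frames. Choose $\vartheta$ with $|\vartheta_e-p_e^i|\le\eta/m$ for $e\in J$, and let $\phi=(A,B,J,\vartheta)$.

\emph{Averaging over $B$.} Write $g_{S,x}=f_S^\phi(x,\cdot)$. For $S\in\cS$ and $x\in D_0$, this probe belongs to $\cG_1[B]$. By (E1), Lemma~\ref{lem:select} and \eqref{eq:key}, a single $w\in W_\phi$ satisfies
\[
|\langle\bar w-z_i,\bar g_{S,x}\rangle|\le7\eta\qquad\text{for all }S\in\cS,\ x\in D_0 .
\]
Round the entries of $\bar w$ toward zero to multiples of $\eta$, and call the result $u$. Then $|\langle u-\bar w,\bar g\rangle|\le\eta$ for every probe $g$. For each $S\in\cS$, the set $Z$ in (E0) therefore misses $D_0$, so $\mu_i(Z)\le\mu(Z)/\alpha\le\eta$. For $x\notin Z$ we have
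\[
|\E[wg_{S,x}]-\E_ig_{S,x}|=|\langle\bar w-z_i,\bar g_{S,x}\rangle|\le9\eta .
\]
Write $h_S=h_S^{\phi,w}$. Both $h_S(x)$ and $\E_ig_{S,x}$ lie in $[0,1]$, and clipping does not increase the distance to a point of $[0,1]$. Adding the contribution of $Z$, the last bound and the error in (E2), we get
\begin{equation}\label{eq:first}
\E_{x\sim\mu_i}\big|h_S(x)-\E_ig_{S,x}\big|\le\eta+9\eta+\eta=11\eta .
\end{equation}
Because $\mu_i$ is a product distribution, $\E_{x\sim\mu_i}\E_ig_{S,x}$ is the mean of $f_S$ under the product distribution with parameters $p_e^i$ outside $J$ and $\vartheta_e$ on $J$. That distribution is within $|J|\eta/m\le\eta$ of $\mu_i$ in total variation. Together with \eqref{eq:first}, this gives
\begin{equation}\label{eq:second}
|\E_ih_S-\E_if_S|\le12\eta\qquad\text{for all }S\in\cS .
\end{equation}

\emph{Averaging over $A$.} For $S\in\cS$, the probe $h_S$ belongs to $\cG_2[A]$. By the choice of the split, (E3) and Lemma~\ref{lem:select}, a single $w'\in\Select(\cG_2,A,D_3)$ satisfies $|\hE_{D_3}[w'h_S]-\E_ih_S|\le6\eta$ for all $S\in\cS$. By \eqref{eq:second}, the candidate indexed by $(\phi,w,w')$ has error at most $18\eta n=\epsilon$ on $\cS$. The running time is bounded in the last subsection.
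\end{proof}

\subsection{Proof for Theorem 2.}

\begin{proof}
(a) We use a sample compression argument \citep{littlestone1986}. Let $M=\lceil C_k\beta^{-1}\ln(\Gamma/(\beta\delta))\rceil$, where $C_k$ is large in terms of $k$. Let $\cS=(S_1,\dots,S_M)$ be the first $M$ observed seed sets, counted with multiplicity. Run Algorithm~\ref{alg} on $\cS$ with failure probability $\delta/2$. The seeds are independent of the live-edge graphs, so Theorem~\ref{thm:main} applies. We use $\max\{M,4N\}$ cascades, which is within the stated bound.

Condition on all live-edge graphs. The objects in the algorithm have the following descriptions.
\begin{itemize}
\item A probe of $\cG_1$ is described by a frame, an index into $D_0$ and a seed index.
\item A filter is described by at most $k$ probes and their coefficients.
\item A probe of $\cG_2$ is described by a frame, a filter over $\cG_1$ and a seed index.
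\item A candidate is described by a frame, a filter over $\cG_1$ and a filter over $\cG_2$.
\end{itemize}
Consider all formal descriptions of candidates, whether or not the algorithm selects them. They form a set of size $(\Gamma MN)^{\cO_k(1)}$ that does not depend on the values of the seeds. Each names at most $k+k(k+1)=k(k+2)$ seed indices, and the function it describes is determined by those seeds.

Fix a description and a component $i$, and condition on the named seeds. Suppose the function has error more than $\epsilon$ against $\sigma_i$ on a set of $\PP$-measure more than $\beta$. The other seeds all avoid this set with probability at most $\exp(-\beta(M-k(k+2)))$. We have $\ln(\Gamma MN)=\cO_k(\ln(\Gamma/(\beta\delta))+\ln C_k)$, so for large $C_k$ the union bound over descriptions and components is at most $\delta/2$. Outside this event, every candidate that is $\epsilon$-accurate on $\cS$ has the required guarantee under $\PP$.

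(b) Put $\eta=\zeta/6$, and let $\cG$ consist of the $m$ probes $x\mapsto x_e$ with supports $\{e\}$. By \eqref{eq:acc}, one batch $D$ of size $\cO(\alpha^{-2}\zeta^{-4}\ln(m/\delta))$ is accurate for $\cG$ with probability at least $1-\delta$. For each frame $(A,B,J,\vartheta)$, each $w\in\Select(\cG,A,D)$ and each $w'\in\Select(\cG,B,D)$, output the vector
\[
\hat p_e=\clip(\hE_D[wx_e])\ \ (e\in A),\qquad
\hat p_e=\clip(\hE_D[w'x_e])\ \ (e\in B),\qquad
\hat p_e=\vartheta_e\ \ (e\in J).
\]
The length of the list is at most $K^2$ times \eqref{eq:frames}. Apply Lemma~\ref{lem:split} with $\cG_1=\cG_2=\cG$, and then Lemma~\ref{lem:select} to both sides. For each heavy $i$, some output is within $6\eta=\zeta$ of $\theta_i$ in every coordinate. The two live-edge distributions are then within $m\zeta$ in total variation, so their influence functions differ by at most $mn\zeta$. This last step is the bound of \citet{chen2016} that \citet{sharma2020} also use.
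\end{proof}

\subsection{Proof for Theorem 3.}

\begin{proof}
All edges leaving the hub have probability one. If the edge leaving source $u$ has probability $p_u$, then a set $S$ of sources has influence
\begin{equation}\label{eq:hub}
|S|+\lceil n/2\rceil\Big(1-\prod_{u\in S}(1-p_u)\Big).
\end{equation}
Put $\kappa=33\epsilon/n$. We will choose positive integers $s_0,r,d$ such that
\begin{equation}\label{eq:cond}
2s_0\le r\le d/16,\qquad d\le n/2,\qquad\kappa\le1/2,\qquad v:=r\kappa^2/s_0\le1 .
\end{equation}
We use $d$ of the sources and give the edges of the others probability zero.

\emph{A packing.} A uniformly random $r$-subset of the $d$ sources meets a fixed $r$-subset in at least $r/2$ elements with probability at most $2^r(r/d)^{r/2}$. Greedy selection thus gives a family $\cT$ of $r$-subsets with
\begin{equation}\label{eq:pack}
|\cT|\ge(d/(4r))^{r/2}\ge2^r,\qquad|T\setminus T'|>r/2\quad\text{for distinct }T,T'\in\cT .
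\end{equation}

\emph{The mixtures.} Let $p=1/(2s_0)$ and $\gamma=\alpha/(1-\alpha)\le1$. For $T\in\cT$, define a mixture $Q_T$ with weights $(\alpha,1-\alpha)$. Sources in $T$ have probability $p(1+\kappa)$ in the first component and $p(1-\gamma\kappa)$ in the second. The other $d-r$ sources have probability $p$ in both. Let $\sigma^T$ be the influence function of the first component. If $S\subseteq T\setminus T'$ and $|S|=s_0$, then \eqref{eq:hub}, the mean value theorem and Bernoulli's inequality give
\begin{equation}\label{eq:gap}
\sigma^T(S)-\sigma^{T'}(S)\ge\frac n2\,s_0p\kappa\,\big(1-p(1+\kappa)\big)^{s_0-1}\ge\frac{n\kappa(1-\kappa)}8\ge\frac{n\kappa}{16}>2\epsilon .
\end{equation}

\emph{Their divergence.} Let $Q_0$ be the product distribution in which all $d$ sources have probability $p$. Put $\chi_u=(x_u-p)/\sqrt{p(1-p)}$ and $a=\kappa\sqrt{p/(1-p)}$, so that $ra^2\le v$. Then
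\[
\frac{Q_T}{Q_0}=\alpha\prod_{u\in T}(1+a\chi_u)+(1-\alpha)\prod_{u\in T}(1-\gamma a\chi_u)
=1+\sum_{\emptyset\ne I\subseteq T}\alpha\big(1-(-\gamma)^{|I|-1}\big)a^{|I|}\prod_{u\in I}\chi_u .
\]
The terms with $|I|=1$ vanish, and the products are orthonormal under $Q_0$. Hence
\begin{equation}\label{eq:kl}
\mathrm{KL}(Q_T\|Q_0)\le\chi^2(Q_T\|Q_0)\le4\alpha^2(\ee^v-1-v)\le4\alpha^2v^2 .
\end{equation}

\emph{Fano's argument for lists.} Suppose that no candidate is good for two members of $\cT$, and that $|\cT|\ge(4L)^2$. Draw $T$ uniformly from $\cT$, and consider the event that the list contains a good candidate for $\sigma^T$. If the live-edge graphs come from $Q_T$, its probability is at least $1/2$. If they come from $Q_0$, the list is independent of $T$, and the probability is at most $L/|\cT|$. The seeds have the same law in both experiments. The data processing inequality and \eqref{eq:kl} give
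\[
4N\alpha^2v^2\ge\tfrac12\ln(|\cT|/L)-\ln2\ge\tfrac14\ln|\cT| ,
\]
that is,
\begin{equation}\label{eq:fano}
N\ge\frac{\ln|\cT|}{16\alpha^2v^2}.
\end{equation}

(a) Take $t=\lceil12b\rceil$, $d=\lfloor n/2\rfloor$, $s_0=\min\{s,\lfloor d/(16t)\rfloor\}$ and $r=ts_0$. Then $v=t\kappa^2$, and \eqref{eq:cond} holds when $c_b$ is small. By \eqref{eq:pack} and \eqref{eq:gap}, no candidate is good for two members of $\cT$. The function $r\ln(d/(4r))$ increases for $r\le d/16$, so for large $n$,
\[
\ln|\cT|\ge\tfrac t2\ln(d/(4t))\ge3b\ln n\ge2\ln(4L).
\]
If $s_0=s$, then $\ln|\cT|\ge\frac{ts}2\ln(d/(4ts))=\Omega_b(s\ln(\ee n/s))$, because $d/(4ts)\ge4$. If $s_0<s$, then $\ln|\cT|\ge r\ln2=\Omega_b(n)$, while $s\ln(\ee n/s)\le n$. In both cases \eqref{eq:fano} gives the claim.

(b) Take $s_0=1$, $r=\lceil2\log_2(4L)\rceil$ and $d=16r$. Then $v=r\kappa^2$, \eqref{eq:cond} holds when $c$ is small, and $|\cT|\ge(4L)^2$. Let $\PP$ be uniform on the $d$ singletons. Distinct members of $\cT$ differ in more than $r$ sources. By \eqref{eq:gap}, their influence functions differ by more than $2\epsilon$ on a set of $\PP$-measure more than $1/16$. So no candidate is good for both, and \eqref{eq:fano} gives $N\ge\ln2/(16\alpha^2r\kappa^4)$, as claimed.
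\end{proof}

\noindent\textbf{Incomplete observation:} In the construction for (b), take instead $r=\lfloor n/32\rfloor\ge2$, $d=16r$ and any $\epsilon\le n/66$. Suppose that only the edges leaving activated nodes are observed. A cascade then reveals a single random edge, which is live with probability $p$ under every $Q_T$. The data are independent of $T$, so success with probability $1/2$ requires $L\ge|\cT|/2\ge2^{r-1}$.

\subsection{Proof for Theorem 4.}

\begin{proof}
Let $\mu$ make the source edges live independently with probability $1/2$, and the edges leaving the hub live always. Put $\kappa=9\epsilon/n\le1/(2k)$ and $q=1/(1+\kappa)$. As distributions,
\[
\mathrm{Bernoulli}(\tfrac12)=q\,\mathrm{Bernoulli}(\tfrac{1+\kappa}2)+(1-q)\,\mathrm{Bernoulli}(0).
\]
Let $T$ be any set of $k-1$ sources. Apply this identity to the members of $T$ in turn, each time expanding only the first term. This writes $\mu$ as a mixture of $k$ product distributions. The first has probability $(1+\kappa)/2$ on $T$ and $1/2$ on the other sources, and its weight is $q^{k-1}\ge1-(k-1)\kappa\ge1/2$.

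By \eqref{eq:hub}, the first components for distinct $T$ have influence functions that differ by at least $n\kappa/4>2\epsilon$ on some singleton. A candidate can therefore serve at most one $T$. The input $\mu$ is the same for every $T$, so summing the success probabilities gives $L\ge\frac12\binom{\lfloor n/2\rfloor}{k-1}$.
\end{proof}

\subsection{Runtime Analysis}

We count arithmetic operations. One value of $f_S^\phi$ takes at most $4^k$ graph searches. One value of $h_S^{\phi,w}$ takes $\cO(kN)$ values of functions $f_{S'}^{\phi'}$, and one value of a candidate takes $\cO(kN)$ values of functions $h_{S'}^{\phi',w''}$. A call to $\Select$ scans at most $((|\cG|+1)(2kR/\eta+1))^k$ filters, and compares each with at most $K$ others on at most $|\cG|$ probes. Algorithm~\ref{alg} makes $\Gamma^{\cO(k)}$ such calls, with $|\cG|\le\Gamma^{\cO(k)}|\cS|N$. Its total time is thus $n\,(|\cS|N\Gamma^k)^{\cO(k)}$, which proves the claims in Theorems~\ref{thm:main} and~\ref{thm:pac}(a).

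In Theorem~\ref{thm:pac}(b), the data enter only through the $m^2$ averages $\hE_D[x_ex_{e'}]$. These take time $\cO(m^2|D|)$, and the remaining work is $(2km/(\alpha\zeta))^{\cO(k)}$.

\end{document}
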